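# On the least number of real eigenvectors relative to a positive definite tensor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Symmetric tensor; Generalized eigenvalue problem; Critical points; Real pencil of hypersurfaces

**Abstract.** Let $B$ be a positive definite symmetric tensor of even order $m$ and dimension $n$. Chang, Pearson and Zhang proved that every real symmetric tensor $A$ of the same size has at least $n$ pairs of real $B$-eigenvectors. We show that this bound is attained when $Bx^m$ is convex or $n=2$. In contrast, for $m\ge4$ and $n\ge3$ we construct open sets of tensors $B$ for which every symmetric $A$ has at least $c\,(m/2)^{n-1}$ pairs, where $c>0$ is an absolute constant. For fixed $n\ge 3$ the order $m^{n-1}$ is optimal.

## 1. Introduction

Eigenvalues of higher order tensors were introduced by Qi [13] and Lim [10]. Chang, Pearson and Zhang [4] brought the H-, Z- and D-eigenvalues under the single equation $(A-\lambda B)x^{m-1}=0$. For symmetric $A$ and positive definite symmetric $B$, they obtained $n$ pairs of real eigenvectors from the Ljusternik–Schnirelmann category of $\mathbb{RP}^{n-1}$.

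That argument sees only the topology of the hypersurface $Bx^m=1$, which is the same for all $B$. We ask whether its conclusion is optimal for each $B$:

*Given a positive definite $B$, is there a symmetric $A$ with only $n$ pairs of real $B$-eigenvectors? If not, how many pairs can $B$ force on all symmetric tensors at once?*

For matrices, and for H- and Z-eigenvectors, tensors with exactly $n$ pairs are easy to write down. We prove that they exist whenever $Bx^m$ is convex, and that without convexity the minimum can be exponentially larger. Let $M(m,n)$ be the largest number of pairs that a positive definite $B$ can force. For even $m\ge4$ and $n\ge3$ we show that

$$c\,(m/2)^{n-1}\le M(m,n)\le\frac{(m-1)^n-1}{m-2}$$

with an absolute constant $c>0$. As $n\to\infty$, this constant can be replaced by $1-o(1)$, uniformly in $m$. For example, in order 4 and dimension 18 there is a $B$ relative to which every symmetric tensor has at least $29327$ pairs of real eigenvectors, where [4] guarantees 18.

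Earlier work on the number of eigenvectors concerns upper bounds, or particular or random tensors. The number of complex $B$-eigenvectors, when finite, is at most $n(m-1)^{n-1}$; see [5,13], and [3] for E-eigenvectors. Kozhasov [9] constructed generic tensors whose E-eigenvectors are all real. Maccioni [11] bounded the number of Z-eigenvectors from below, for $n=2,3$, in terms of the real zero set of $Ax^m$. The real eigenvalues also correspond to singular members of a real pencil of hypersurfaces. For fixed $n$, special pencils with order $m^{n-1}$ real singular members were constructed in [12,14], while Ancona [1] showed that a random pencil has order $m^{(n-1)/2}$ of them on average. Here the order $m^{n-1}$ is reached by the real eigenvectors of *every* pencil through one positive definite form. We know of no earlier lower bound exceeding $n$ that holds for a positive definite $B$ and all symmetric $A$.

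The paper has three further sections. Section 2 sets up the problem and proves the upper bound and the convex case (Theorem 2.4). Section 3 contains the main results. Taking $Bx^m$ near a square gives the optimal growth in $m$ (Theorem 3.1). Taking it near a sum of $n-1$ squares gives exponential growth in $n$ for each even $m\ge4$ (Theorem 3.5), and this requires a finer analysis. Section 4 discusses the characteristic polynomial, the role of symmetry, and the cases left open.

## 2. The counting problem

Throughout, $m=2d$ is even, $n\ge2$ and $k=n-1$. Let $S_j$ be the space of real forms of degree $j$ in $n$ variables, and put
$$s_j=\dim S_j=\binom{j+k}{k}.$$
We write $|\cdot|$ for fixed Euclidean norms on finite-dimensional spaces. For tuples of numbers or forms, $\langle y,y'\rangle=\sum_i y_iy_i'$.

Symmetric tensors $A,B$ correspond to forms $f=Ax^m$ and $g=Bx^m$, and the eigenvalue problem becomes
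$$\nabla f(x)=\lambda\nabla g(x).\tag{2.1}$$
The same holds for the weakly symmetric tensors of [4], so our results apply to them as well. Suppose $g$ is positive definite. By Euler's identity, the pairs $\pm x$ of real eigenvectors with $g(x)=1$ are the critical points of $f/g$ on $\mathbb{RP}^k$. Their eigenvalues are the critical values.

**Definition 2.1.** For positive definite $g\in S_m$, let $N(f,g)\le\infty$ be the number of critical points of $f/g$ on $\mathbb{RP}^k$. Put
$$\mu(g)=\min_{f\in S_m}N(f,g),\qquad M(m,n)=\sup_g\mu(g),$$
the supremum being over all positive definite $g\in S_m$.

**Remark 2.2.** Theorem 3.6 of [4] states that $\mu(g)\ge n$. Equality holds for $g=\sum x_i^m$, by taking $f=\sum i\,x_i^m$. It also holds for $g=|x|^m$, by taking $f=|x|^{m-2}\sum i\,x_i^2$. For any $g$, replacing $f$ by $\sigma f+\tau g$ with $\sigma\ne0$ does not change the critical points.

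We shall build $f$ one dimension at a time. An inductive perturbation of a similar kind is used in [9] to make the number of critical points large.

**Lemma 2.3.** *Let $g\in S_m$ be positive definite, let $\ell\neq0$ be a linear form, and put $V=\ker\ell$. Suppose that $g$ has exactly $c$ critical points on the affine hyperplane $\ell=1$. Suppose also that $f_0/g$ has exactly $c_0$ critical points on $\mathbb P(V)$, for some form $f_0$ of degree $m$ on $V$. If all these points are nondegenerate, then there is $f\in S_m$ such that $f/g$ has exactly $c+c_0$ critical points, all nondegenerate.*

When $\mathbb P(V)$ is a point, we count it as one nondegenerate critical point.

*Proof.* 1° Choose coordinates with $\ell=x_n$, and a linear form $\ell_1$ vanishing at none of the $c_0$ points. For a suitable $\tau\in\mathbb R$, the function
$$\varphi=(f_0+\tau x_n\ell_1^{m-1})/g$$
has nonzero derivative transverse to $\mathbb P(V)$ at each of them. For small $t>0$ put
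$$\psi_t=x_n^m/g+t^{m-1}\varphi .$$
As $t\to0$, the critical points of $\psi_t$ can accumulate only at critical points of $x_n^m/g$. Outside $\mathbb P(V)$ there are $c$ of these. They are nondegenerate, so each gives exactly one nondegenerate critical point of $\psi_t$.

2° Near a point of $\mathbb P(V)$, take affine coordinates $(y,w)$ in which $x_n^m/g=w^m\rho(y,w)$ with $\rho>0$. The equation $\partial_w\psi_t=0$ reads
$$w^{m-1}(m\rho+w\,\partial_w\rho)=-t^{m-1}\partial_w\varphi,$$
and forces $w=O(t)$ near $w=0$. Substitute $w=ts$ and divide the equations $\partial_y\psi_t=0$, $\partial_w\psi_t=0$ by $t^{m-1}$. The resulting system extends smoothly to $t=0$, where it is
$$\partial_y\varphi(y,0)=0,\qquad m\,s^{m-1}\rho(y,0)+\partial_w\varphi(y,0)=0 .$$
The first equation selects the $c_0$ given points. Since $m-1$ is odd, the second has exactly one real solution $s$ over each of them, and $s\ne0$. The Jacobian there is block triangular and invertible. By compactness and the implicit function theorem, $\psi_t$ has exactly $c_0$ critical points near $\mathbb P(V)$, all nondegenerate. □

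**Theorem 2.4.** *Every positive definite $g\in S_m$ satisfies*
$$\mu(g)\le1+(m-1)+\dots+(m-1)^{n-1}.$$
*If $g$ is convex, or if $n=2$, then $\mu(g)=n$, and $N(f,g)=n$ on a nonempty open set of forms $f$.*

*Proof.* 1° By Sard's theorem, the map $\nabla g:\mathbb R^n\to\mathbb R^n$ has a regular value $\xi\ne0$. Put $\ell=\langle\xi,\cdot\rangle$. A critical point $x$ of $g$ on $\ell=1$ satisfies $\nabla g(x)=m\,g(x)\,\xi$. Hence a positive multiple of $x$ is mapped to $\xi$, and the Hessian $H$ of $g$ at $x$ is invertible. Since $Hx=(m-1)\nabla g(x)$, the decomposition $\mathbb Rx\oplus\ker\ell$ is orthogonal for $H$. Thus $H$ is nondegenerate on $\ker\ell$.

2° All critical points of $g$ on $\ell=1$ are therefore nondegenerate, and by Bézout's theorem there are at most $(m-1)^{n-1}$ of them. If $g$ is convex, they form a nonempty, convex and discrete set, so there is exactly one. Positive definiteness and convexity pass to $\ker\ell$. Lemma 2.3 and induction on $n$ give the general bound. In the convex case they give a quotient with exactly $n$ critical points, all nondegenerate.

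3° If $n=2$, then $g=\gamma g_1$ with $\gamma$ a positive definite quadratic form. For $f=x_1^2g_1$, the quotient $f/g=x_1^2/\gamma$ has exactly two critical points, both nondegenerate.

In both cases nondegeneracy makes the count stable under small changes of $f$. The inequality $\mu(g)\ge n$ is that of [4]. □

## 3. Forced real eigenvectors

From now on $n\ge3$ and $m\ge4$. Our first construction rests on the classical fact that the square of an irreducible indefinite form dominates only its own multiples; see [6]. We use this fact near each component of the real zero set separately.

**Theorem 3.1.** *Let $q\in S_d$ define a nonsingular complex projective hypersurface whose real part has $c$ connected components. If $g$ is positive definite and sufficiently close to $q^2$, then $f/g$ has at least $c$ points of local extremum for every $f\in S_m$. In particular, $\mu(g)\ge\lfloor m/4\rfloor^{n-1}$ on a nonempty open set of positive definite forms.*

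*Proof.* 1° Let $X_1,\dots,X_c$ be the components, and choose small open neighborhoods $U_j$ of them with disjoint closures. Then $q$ has no zero on $\partial U_j$. We claim that if $f\notin\mathbb Rq^2$, then $f/q^2$ is unbounded on every $U_j\setminus X_j$.

Since $n\ge3$, the nonsingular form $q$ is irreducible over $\mathbb C$. The manifold $X_j$ has dimension $n-2$, so it is Zariski dense in the complex hypersurface. Suppose $|f(x)|\le Cq(x)^2$ over $U_j$. Then $f$ vanishes on $X_j$, so $f=qf_1$. Now $|f_1(x)|\le C|q(x)|$ over $U_j$, so $q$ divides $f_1$ as well. Comparing degrees proves the claim.

2° Suppose the first assertion fails. Then there are positive definite $g_\nu\to q^2$ and forms $f_\nu$ such that $f_\nu/g_\nu$ has fewer than $c$ points of local extremum. In particular $f_\nu\notin\mathbb Rg_\nu$. After subtracting a multiple of $g_\nu$ and rescaling, we may assume that $f_\nu$ is a unit vector of $S_m$ orthogonal to $q^2$. Along a subsequence, $f_\nu\to f\notin\mathbb Rq^2$.

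By 1°, there are points $y_j\in U_j\setminus X_j$ with
$$|f/q^2|(y_j)>\max_{\partial U_j}|f/q^2|.$$
The same inequalities hold for $f_\nu/g_\nu$ when $\nu$ is large. So $|f_\nu/g_\nu|$ attains a positive maximum over $\overline{U_j}$ at a point of $U_j$. This gives $c$ points of local extremum, a contradiction.

3° Put $e=\lfloor m/4\rfloor$ and $P(t)=\prod_{j=1}^e(t-j)^2$. For small $\tau>0$, the polynomial $\sum_{i=1}^kP(x_i)-\tau$ is negative at the points of $\{1,\dots,e\}^k$ and positive on the spheres of radius $1/3$ about them. Homogenize it to degree $d$ and perturb it to a nonsingular form $q$ with the same sign properties. Each of the $e^k$ balls contains a component of the real zero set of $q$. □

For $m=4,6$ this gives no growth in $n$. We therefore turn to forms near $p_1^2+\dots+p_k^2$, where the $p_i\in S_d$ have $d^k$ common real zeros. Such sums are standard examples of nonnegative forms with many zeros [7]. The preceding proof no longer applies, since the sum dominates every quadratic form in $p_1,\dots,p_k$. We shall have to follow $f$ through several scales, and the eigenvectors we find may be saddle points.

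**Lemma 3.2.** *Assume $s_m>2k\,s_d$. There are $p=(p_1,\dots,p_k)\in S_d^k$ and a positive definite $h\in S_m$ with the following properties, where $I$ is the ideal generated by the $p_i$ and $I_j=I\cap S_j$.*

1. *The hypersurfaces $p_i=0$ meet transversally in $\mathbb{CP}^k$. Their intersection $Z$ consists of $d^k$ real points, all in the chart $x_n=1$. A real form vanishes on $Z$ if and only if it lies in $I$.*
2. *A form in $S_m\setminus I_m$ has fewer than $s_m$ zeros in $Z$.*
3. *The form $h$ is not congruent modulo $I_m$ to any sum $\sum_{i=1}^k\pm y_i^2$ with $y_i\in S_d$.*

*Proof.* 1° Start with $p_i=\prod_{j=1}^d(x_i-jx_n)$. The assertions about $Z$ hold for these forms and for all small real perturbations of them. A transversal complete intersection has a radical ideal, which completes (1).

2° We use the uniform position theorem [2, Chapter III, §1]. It states that, for a general hyperplane section of an irreducible nondegenerate complex projective curve, any two subsets of the same cardinality impose the same number of conditions on a given linear system on the curve.

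Perturb $p_1,\dots,p_{k-1}$ so that they define a smooth curve. This curve is a complete intersection, hence connected and irreducible. Embed it by the forms of degree $d$, and perturb $p_k$ so that it defines a general hyperplane section. Both perturbations can be taken real, since nonempty open sets of real coefficients are Zariski dense.

Let $r\le s_m$ be the number of conditions that $Z$ imposes on forms of degree $m$. Some $r$ points of $Z$ impose $r$ conditions, so any $r$ points do. A form of degree $m$ vanishing at $r$ points of $Z$ therefore vanishes on $Z$. This proves (2).

3° We have $\dim I_m\le k\,s_d$. The forms excluded by (3) thus lie in finitely many polynomial images of spaces of dimension at most $2k\,s_d<s_m$. They have measure zero, whereas the positive definite forms make up a nonempty open set. □

Fix such $p$ and $h$, and choose complements
$$S_d=I_d\oplus E,\qquad S_m=I_m\oplus\mathbb Rh\oplus W.$$
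Here $I_d$ is the span of the $p_i$. For $0<\delta\le1$, every $F\in S_m$ can be written as
$$F=\langle Kp,p\rangle+2\delta\langle b,p\rangle+\delta^2(ch+a),\tag{3.1}$$
with $K$ a real symmetric matrix, $b\in E^k$, $c\in\mathbb R$ and $a\in W$. This expression is unique. Indeed, $F=0$ first gives $c=0$ and $a=0$. Differentiating at the points of $Z$ then shows that $b$ vanishes on $Z$, so $b=0$. Finally $K=0$, because the $p_i$ are local coordinates at each point of $Z$.

Define
$$\|F\|_\delta=|K|+|b|+|c|+|a|.$$
For $y=y_0+\delta y_1\in S_d$, with $y_0\in I_d$ and $y_1\in E$, define $\|y\|_\delta=|y_0|+|y_1|$. The norm of a tuple is the sum of the norms of its entries. With $C$ independent of $\delta$, we have
$$\|\delta^2F\|_\delta\le C|F|,\qquad \|yy'\|_\delta\le C\|y\|_\delta\|y'\|_\delta.\tag{3.2}$$
The first inequality follows by decomposing $F$ with $\delta=1$. For the second, expand the product and apply the first to the term $\delta^2y_1y_1'$.

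Now consider sequences of positive numbers $\delta_\nu\to0$, of forms $h_\nu\to h$, and of arbitrary forms $f_\nu\in S_m$. Put
$$g_\nu=\langle p,p\rangle+\delta_\nu^2h_\nu.\tag{3.3}$$
We usually omit the index $\nu$. We allow three operations:

- passing to a subsequence;
- replacing $f_\nu$ by $\sigma_\nu f_\nu+\tau_\nu g_\nu$, with $\sigma_\nu\ne0$;
- replacing $p$ by $Op$, for a fixed orthogonal matrix $O$.

None of them affects the critical points or the properties in Lemma 3.2. The next lemma is an algebraic analogue of the splitting lemma of critical point theory. It completes the square in the directions in which $f$ is large.

**Lemma 3.3.** *After these operations, there is a splitting $p=(p',p'')$ into tuples of lengths $r$ and $k-r$, with $0\le r\le k$, such that*
$$f=\langle\Lambda(p'+w),p'+w\rangle+R,\qquad\Lambda^{-1}\to0,\qquad\|w\|_\delta\to0.\tag{3.4}$$
*Here $\Lambda$ is an invertible symmetric $r\times r$ matrix, $w\in S_d^r$, and*
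$$R=\langle Kp'',p''\rangle+2\delta\langle b,p''\rangle+\delta^2a,\qquad K=K^{T},\quad b\in E^{k-r},\quad a\in W.\tag{3.5}$$
*Moreover, either $R=0$ for all $\nu$, or $(K,b,a)$ converges and the limit of $(b,a)$ is nonzero.*

*Proof.* Call $r$ *admissible* if the operations can produce (3.4) with some $R\in S_m$ for which $\|R\|_\delta$ is bounded. Rescaling $f$ shows that $0$ is admissible. Let $r$ be the largest admissible value.

1° By (3.2), $\|g-\langle p,p\rangle-\delta^2h\|_\delta\to0$. So $\|g\|_\delta$ is bounded, and the coordinate $c$ of $g$ in (3.1) tends to $1$. For large $\nu$, every $F\in S_m$ therefore has a unique expression
$$F=cg+\langle Kp,p\rangle+2\delta\langle b,p\rangle+\delta^2a$$
with $b\in E^k$ and $a\in W$, and its coefficients are $O(\|F\|_\delta)$. Split $K$ into blocks $K_{ij}$ and $b$ into $(b',b'')$ according to $p=(p',p'')$. Define a linear map $\Pi:S_m\to S_d^r$ by
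$$\Pi F=\tfrac12K_{11}p'+K_{12}p''+\delta b'.$$
These maps are bounded in the norms $\|\cdot\|_\delta$, uniformly in $\nu$. Moreover, $F-2\langle\Pi F,p'\rangle$ is the sum of $cg$ and a form of type (3.5).

2° For $y\in S_d^r$ put
$$F(y)=R-2\langle y,w\rangle-\langle\Lambda^{-1}y,y\rangle.$$
By (3.2) and (3.4), for large $\nu$ the map $y\mapsto\Pi F(y)$ sends the ball
$$\|y\|_\delta\le1+\sup_\nu\|\Pi R\|_\delta$$
into itself. By Brouwer's theorem it has a fixed point $y$. Replace $w$ by $w+\Lambda^{-1}y$, whose norm still tends to zero. The remainder in (3.4) becomes
$$F(y)-2\langle y,p'\rangle=F(y)-2\langle\Pi F(y),p'\rangle.$$
After subtracting a multiple of $g$ from $f$, we may thus assume that $R$ has type (3.5), with $\|R\|_\delta$ still bounded.

3° If $R=0$ for infinitely many $\nu$, we are done. Otherwise divide $f$ by $\|R\|_\delta$. Since these numbers are bounded, the condition $\Lambda^{-1}\to0$ is preserved. Along a subsequence, $(K,b,a)$ now tends to a nonzero limit $(K_\infty,b_\infty,a_\infty)$.

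Suppose $(b_\infty,a_\infty)=0$. Then $K_\infty$ has rank $j\ge1$. After an orthogonal change of $p''$, we have
$$\langle K_\infty p'',p''\rangle=\langle K_*p^*,p^*\rangle,$$
where $p^*$ consists of the first $j$ entries of $p''$ and $K_*$ is invertible. The form $R_*=R-\langle K_*p^*,p^*\rangle$ satisfies $\|R_*\|_\delta\to0$. Choose positive numbers $\theta\to0$ with $\theta\ge\|R_*\|_\delta$. Then $f/\theta$ has the form (3.4), with
$$(p',p^*),\qquad\theta^{-1}\operatorname{diag}(\Lambda,K_*),\qquad(w,0),\qquad R_*/\theta$$
in place of $p',\Lambda,w,R$. So $r+j$ is admissible, a contradiction. □

After rescaling near a point of $Z$, the limit of (3.5) will give an eigenvalue problem for a bordered symmetric matrix. Such problems are governed by a secular function; see [8]. The next lemma supplies the zero of this function that we need. We evaluate forms in the chart $x_n=1$.

**Lemma 3.4.** *Let $K$ be a real symmetric matrix of size $j$, where $0\le j\le k$. Let $b\in E^j$ and $a\in W$, with $(b,a)\ne0$. For all but at most $k\,s_m$ points $z\in Z$, the function*
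$$\Delta_z(\lambda)=a(z)-\lambda h(z)-\langle(K-\lambda)^{-1}b(z),b(z)\rangle$$
*has a real zero that is not an eigenvalue of $K$.*

*Proof.* 1° Diagonalize $K$ orthogonally. For each distinct eigenvalue $\kappa$, let $b_\kappa$ be the corresponding block of $b$. Let $P$ be the set of those $\kappa$ for which $b_\kappa\ne0$. Attach to each eigenvalue a form of degree $m$:
$$e_\kappa=\langle b_\kappa,b_\kappa\rangle\quad(\kappa\in P),\qquad e_\kappa=a-\kappa h-\sum_{\eta\in P}\frac{e_\eta}{\eta-\kappa}\quad(\kappa\notin P).$$
For $\kappa\in P$ we have $e_\kappa\notin I_m$, because $Z$ is real and $E\cap I_d=0$. Discard from $Z$ the zeros of all those $e_\kappa$ that are not in $I_m$. By Lemma 3.2(2), at most $k\,s_m$ points are discarded.

2° Let $z$ be a remaining point. As a rational function of $\lambda$,
$$\Delta_z(\lambda)=a(z)-\lambda h(z)-\sum_{\eta\in P}\frac{e_\eta(z)}{\eta-\lambda},$$
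where $h(z)>0$ and all $e_\eta(z)>0$. It decreases from $+\infty$ to $-\infty$ on each interval of $\mathbb R\setminus P$. Hence it has $\#P+1$ real zeros, none of them in $P$.

Suppose that all these zeros are eigenvalues of $K$. Each zero $\kappa$ then satisfies $e_\kappa(z)=0$. Since $z$ was not discarded, $e_\kappa\in I_m$.

3° If $P$ is empty, then $b=0$ and $a-\kappa h\in I_m$ for the single zero $\kappa$. This forces $a=0$, contrary to assumption. If $P$ is not empty, take two distinct zeros $\kappa_1,\kappa_2$. Then
$$\frac{e_{\kappa_1}-e_{\kappa_2}}{\kappa_2-\kappa_1}=h+\sum_{\eta\in P}\frac{\langle b_\eta,b_\eta\rangle}{(\eta-\kappa_1)(\eta-\kappa_2)}$$
lies in $I_m$. The sum involves at most $k$ squares, which contradicts Lemma 3.2(3). □

We can now show that $g$ forces eigenvectors near most points of one fixed finite set, whatever $f$ may be.

**Theorem 3.5.** *Assume $s_m>2k\,s_d$, and let $p,h,Z$ be as in Lemma 3.2. Choose disjoint neighborhoods $U_z\subset\mathbb{RP}^k$ of the points $z\in Z$. There is $\delta_0>0$ with the following property. If $0<\delta<\delta_0$ and $\tilde h\in S_m$ satisfies $|\tilde h-h|<\delta_0$, then*
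$$g=p_1^2+\dots+p_k^2+\delta^2\tilde h$$
*is positive definite, and for every $f\in S_m$ all but at most $k\,s_m$ of the sets $U_z$ contain a critical point of $f/g$. In particular,*
$$\mu(g)\ge\Big(\frac m2\Big)^{n-1}-(n-1)\binom{m+n-1}{n-1}.$$

*Proof.* Positive definiteness is clear for $\tilde h$ near $h$. Suppose the remaining assertion fails. Then there are sequences as in (3.3) such that, for each $\nu$, more than $k\,s_m$ of the $U_z$ contain no critical point of $f_\nu/g_\nu$. Bring $f_\nu$ into the form given by Lemma 3.3.

1° Fix $z\in Z$ and work in the chart $x_n=1$. The polynomial maps $q=(p'+w,p'')$ converge to $p$, which is a local diffeomorphism at $z$. For large $\nu$ they have inverses $x_\nu(u)$ on a fixed ball about $u=0$. These converge, with all derivatives, to the local inverse of $p$ at $z$. Introduce coordinates $v=(v',v'')$ by
$$x=x_\nu(\delta v),\qquad\text{so that}\quad q(x)=\delta v.$$
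As a function of $v$, the point $x$ converges to the constant $z$ in $C^2$ on bounded sets.

If $R=0$, then $f=\delta^2\langle\Lambda v',v'\rangle$, so $v=0$ is a critical point of $f/g$. This holds for every $z$, a contradiction. We are thus in the second case of Lemma 3.3. From now on $K,b,a$ denote the limits, so that $(b,a)\ne0$.

2° Since $\|w\|_\delta\to0$, we can write $q=(1+T)p+\delta e$, where the matrix $T$ and the tuple $e\in E^k$ tend to zero. Hence
$$\delta^{-1}p(x)=(1+T)^{-1}(v-e(x))\longrightarrow v.$$
It follows that, in $C^2$ on bounded sets of $v$,
$$\delta^{-2}g\to|v|^2+h(z),\qquad\delta^{-2}R\to\langle Kv'',v''\rangle+2\langle b(z),v''\rangle+a(z).\tag{3.6}$$

3° Put $\Theta(v,\lambda)=\delta^{-2}(R-\lambda g)$. A point $v$ is critical for $f/g$, with critical value $\lambda$, exactly when $\langle\Lambda v',v'\rangle+\Theta$ and its gradient in $v$ both vanish. These conditions are equivalent to
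$$v'+\tfrac12\Lambda^{-1}\nabla_{v'}\Theta=0,\qquad\nabla_{v''}\Theta=0,\qquad\Theta-\tfrac12\langle v',\nabla_{v'}\Theta\rangle=0.\tag{3.7}$$
By (3.6) and $\Lambda^{-1}\to0$, this system converges in $C^1$, on bounded sets of $(v,\lambda)$, to
$$\begin{aligned}v'&=0,\\ 2(K-\lambda)v''+2b(z)&=0,\\ \langle(K-\lambda)v'',v''\rangle+2\langle b(z),v''\rangle+a(z)-\lambda h(z)&=0.\end{aligned}\tag{3.8}$$

4° Suppose that $\Delta_z$ has a real zero $\lambda$ outside the spectrum of $K$. Then $v'=0$ and $v''=-(K-\lambda)^{-1}b(z)$ solve (3.8). At this solution the Jacobian in $(v',v'',\lambda)$ is block triangular, with diagonal blocks
$$\mathrm{Id}_r,\qquad2(K-\lambda),\qquad-\big(|v''|^2+h(z)\big).$$
It is therefore invertible, and (3.7) has a nearby solution for all large $\nu$. The corresponding critical point of $f/g$ tends to $z$, so it eventually lies in $U_z$.

By Lemma 3.4, this applies to all but at most $k\,s_m$ points of the finite set $Z$. This contradicts the choice of the sequences. □

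**Corollary 3.6.** *For even $m\ge4$ and $n\ge3$,*
$$3^{-16}\Big(\frac m2\Big)^{n-1}\le M(m,n)\le\frac{(m-1)^n-1}{m-2}.$$
*If $n\ge18$, then moreover*
$$M(m,n)\ge(1-\varepsilon_n)\Big(\frac m2\Big)^{n-1},\qquad\varepsilon_n=\frac{n-1}{2^{n-1}}\binom{n+3}{4}<\frac45.$$
*Each lower bound holds for $\mu(g)$ on a nonempty open set of positive definite forms $g$.*

*Proof.* The upper bound is Theorem 2.4. Let $n\ge18$, so that $k\ge17$. The ratio
$$\frac{s_m}{s_d}=\prod_{j=1}^k\frac{2d+j}{d+j}$$
increases with $d$. At $d=2$ it equals $(k+3)(k+4)/12$, which exceeds $2k$. So Theorem 3.5 applies. The ratio
$$\frac{k\,s_m}{d^k}=k\prod_{j=1}^k\Big(\frac2j+\frac1d\Big)$$
decreases with $d$, and equals $\varepsilon_n$ at $d=2$. Finally, $\varepsilon_{18}=101745/131072<4/5$ and $\varepsilon_{n+1}/\varepsilon_n=(n+4)/(2n-2)<1$. This proves both lower bounds for $n\ge18$.

For $3\le n\le17$, use Theorem 3.1 and the inequality $\lfloor d/2\rfloor\ge d/3$. □

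## 4. Further discussions

We close with three questions.

**1. Are the eigenvalues as numerous as the eigenvectors?**

They are, if we count multiplicity. Some such convention is needed, since $f=g$ has only one critical value. Let $\psi(\lambda)=\operatorname{Res}(\nabla f-\lambda\nabla g)$ be the characteristic polynomial, as in [4,13]. If $g$ is nonsingular over $\mathbb C$, then $\psi$ has degree $n(m-1)^{n-1}$, and its leading coefficient $\pm\operatorname{Res}(\nabla g)$ does not depend on $f$.

**Theorem 4.1.** *Let $m\ge4$, and let $g\in S_m$ be positive definite and nonsingular over $\mathbb C$. For every $f\in S_m$, the polynomial $\psi$ has at least $\mu(g)$ real roots, counted with multiplicity. For $f$ outside a proper algebraic subset of $S_m$, it has at least $\mu(g)$ distinct real roots.*

*Proof.* Being singular at two given distinct points of $\mathbb{CP}^k$ imposes $2n$ independent conditions on a form of degree $m$. Indeed, at the first two coordinate points it means the vanishing of the coefficients of the $2n$ distinct monomials $x_1^{m-1}x_i$ and $x_2^{m-1}x_i$. The two points depend on $2n-2$ parameters. So the set $\Sigma$ of complex forms with at least two singular points has codimension at least two, and $\Sigma+\mathbb Cg$ lies in a proper algebraic subset.

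For real $f$ outside this subset, each $f-\lambda g$ has at most one singular point. Distinct critical points of $f/g$ then have distinct critical values, which proves the second assertion. The first follows by approximation and the continuity of roots. □

The open sets in Corollary 3.6 contain nonsingular forms. Hence, for each $n\ge3$ and even $m\ge4$, some positive definite $B$ forces at least a fixed proportion of the eigenvalues of every real symmetric tensor to be real. This proportion is positive and depends only on $n$.

**2. Is the symmetry of $A$ needed?**

Yes. Let $n$ be even and let $J$ be a real matrix with $J^2=-\mathrm{Id}$. Given a positive definite symmetric $B$, define a tensor $A$ by $Ax^{m-1}=J(Bx^{m-1})$. For real $x\ne0$ the vector $Bx^{m-1}$ is nonzero, and $J$ has no real eigenvector. So $A$ has no real $B$-eigenvector.

**3. When is the bound $n$ optimal for every $B$?**

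By Theorem 2.4, $M(m,n)=n$ if $m=2$ or $n=2$. By Theorem 3.1, $M(m,n)\ge2^{n-1}>n$ if $m\ge8$ and $n\ge3$. By Corollary 3.6, $M(m,n)>n$ if $m\ge4$ and $n\ge18$. This answers the question apart from the finitely many pairs with $m\in\{4,6\}$ and $3\le n\le17$, which we do not classify. In particular, we do not know whether $M(4,3)=3$. Nor do we determine the exact exponential rate in $n$. For fixed even $m\ge4$, Corollary 3.6 gives
$$\frac m2\le\liminf_{n\to\infty}M(m,n)^{1/n}\le\limsup_{n\to\infty}M(m,n)^{1/n}\le m-1.$$
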